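# A Short Proof that DRFH Is Envy-Free, Pareto Optimal, and Truthful for Divisible Tasks with Positive Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit DRFH, the mechanism of Wang, Li and Liang for sharing several resources that are spread over heterogeneous servers. Their main result is that, for divisible tasks with strictly positive demands, DRFH is envy-free, Pareto optimal, and truthful. We give a shorter proof under the same assumptions. It rests on a one-line bound and a single lemma, which we prove by writing down one feasible point of the DRFH linear program. Pareto optimality and truthfulness then follow by substitution, with no case analysis and no argument by contradiction. The four other properties in the original paper follow as quickly. The method also covers publicly weighted users with finitely many divisible tasks, provided that all tasks are placed jointly.

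## I. Introduction

A datacenter pools servers of many configurations, and its users need processing, memory, and storage in different proportions. A rule for dividing such a pool should be fair and efficient, and it should not reward false statements of need. Dominant Resource Fairness (DRF) [3] meets these goals on one server. With many servers the problem changes, because a task must find all of its resources on the same machine.

Wang, Li and Liang [1] addressed this with DRFH, which gives all users the largest possible common share of their globally dominant resources. Assuming positive demands and an unlimited supply of divisible tasks, they proved that DRFH is *envy-free*, *Pareto optimal*, and *truthful*. Their analysis is a chain. It characterizes non-wasteful allocations, reformulates the optimization problem, obtains Pareto optimality by perturbation, and then uses Pareto optimality in one of two cases for truthfulness.

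This paper replaces the chain with one inequality. Let $g$ be the DRFH share and $\delta$ the smallest normalized demand. We show that the shares of every feasible allocation satisfy

$$(1-\delta)\cdot(\text{smallest share})+\delta\cdot(\text{average share})\le g .$$

Pareto optimality follows because DRFH attains equality and the left side increases strictly with each share. Truthfulness follows because *a user who lies always holds the smallest share in the resulting allocation*. Table I compares the two proofs.

**Table I.** The original proof and the present one.

| Step | In [1] | Here |
|---|---|---|
| Preparation | A two-way characterization of non-wasteful allocations, then two reformulations | Lemma 1: one feasible point |
| Envy-freeness | A direct bound | The same bound |
| Pareto optimality | Contradiction, with a chosen user, server and $\epsilon$, and two auxiliary allocations | Substitution in Lemma 1 |
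| Truthfulness | Two cases, one by contradiction with Pareto optimality | Substitution in Lemma 1 |

Sec. IV proves all seven propositions of [1] under their original assumptions, for arbitrary tie-breaking and without using any earlier result. Sec. V treats weights and finite workloads, an extension that [1] asserts without proof. There we require tasks to be placed jointly, and we show why.

## II. Related Work

For one server, Ghodsi *et al.* [3] introduced DRF and established its properties. Parkes *et al.* [4] added weights, zero demands, and group strategyproofness, and Li *et al.* [5] studied bounded numbers of tasks. In economics, Li and Xue [6] showed that a class of egalitarian rules is efficient, envy-free, and group strategyproof under generalized Leontief preferences.

For several servers, the closest works are [1] and its journal version [2], which also shows that no coalition can benefit all of its members by lying. Friedman *et al.* [7] analyze a related mechanism based on the Kalai–Smorodinsky solution. Kurokawa *et al.* [8] give a general analysis of leximin mechanisms. Their conclusions include proportionality, which DRFH lacks in general (see [9]), so their theorem does not apply to it as stated. Yin *et al.* [10] treat access constraints, using repeated linear programs and case analyses. We know of no earlier proof for DRFH that is simpler than the one in [1], and our step-by-step comparison is with that proof.

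Several ingredients below are borrowed. Bound (2) is essentially the computation that [1] uses for envy-freeness and for its first truthfulness case. The idea of spreading a surplus over all users appears in its proof of Pareto optimality. Augmenting a worst-case objective by a small multiple of a sum is standard in multiobjective optimization [11]. The coalition argument in Sec. V follows a familiar pattern, in which a profitable lie raises the common level and so conflicts with efficiency; see, for example, [12, Lemma 2]. Our contribution is the explicit inequality of Lemma 1 and the direct derivation of the properties from it.

## III. System Model and Allocation Properties

We work in the model of [1] and largely keep its notation.

### A. Basic Setting

There are finite nonempty sets $S$ of servers, $R$ of resources, and $U=\{1,\dots,n\}$ of users. Server $l$ holds $c_{lr}\ge0$ of resource $r$, in units such that $\sum_l c_{lr}=1$. Each user has an unlimited supply of divisible tasks.

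One task of user $i$ needs $D_{ir}>0$ of resource $r$. A resource $r_i^*$ maximizing $D_{ir}$ is a *global dominant resource* of $i$. The *normalized demands* $d_{ir}=D_{ir}/D_{ir_i^*}$ satisfy

$$0<\delta\le d_{ir}\le 1=d_{ir_i^*},\qquad\text{where }\ \delta=\min_{i,r}d_{ir}.$$

Reported demands are also positive and are normalized in the same way.

### B. Resource Allocation

A *bundle* is a nonnegative array $\mathbf X=(X_{lr})$. An *allocation* $\mathbf A$ assigns a bundle $\mathbf A_i$ to each user. It is *feasible* if $\sum_i A_{ilr}\le c_{lr}$ for all $l$ and $r$. The *global dominant share*, or simply the *share*, that user $i$ derives from $\mathbf X$ is

$$G_i(\mathbf X)=\sum_{l}G_{il}(\mathbf X),\qquad G_{il}(\mathbf X)=\min_r X_{lr}/d_{ir}.$$

The bundle lets user $i$ run $G_i(\mathbf X)/D_{ir_i^*}$ tasks, so the user ranks bundles by $G_i$. We always compute $G_i$ from the true demand.

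### C. Desirable Properties

Let $\mathbf A$ be the output of a mechanism on true reports. Three properties are regarded as essential.

*Envy-freeness:* $G_i(\mathbf A_j)\le G_i(\mathbf A_i)$ for all $i,j$.

*Pareto optimality:* If a feasible $\mathbf B$ has $G_i(\mathbf B_i)\ge G_i(\mathbf A_i)$ for all $i$, then all these inequalities are equalities.

*Truthfulness:* Whatever the others report, a false report never gives a user a larger share than the true report does.

Four more are considered in [1].

*Single-server DRF:* With one server, $\mathbf A$ is the DRF allocation.

*Single-resource fairness* and *bottleneck fairness:* If there is only one resource, or respectively if one resource is globally dominant for everyone, that resource is divided max-min fairly. That is, no feasible allocation raises one user's amount without lowering the amount of a user who had no more. As in [1], only amounts that the user's tasks can use are counted.

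*Population monotonicity:* The departure of a user lowers no remaining user's share.

## IV. DRFH Allocation and Its Properties

We first recall the mechanism and establish two inequalities. The properties are then read off from them.

### A. DRFH Allocation

DRFH solves the linear program

$$
\begin{aligned}
\max_{g,\ g_{il}\ge0}\quad & g\\
\text{s.t.}\quad & \textstyle\sum_i g_{il}d_{ir}\le c_{lr} && \forall\, l\in S,\ r\in R,\\
& \textstyle\sum_l g_{il}=g && \forall\, i\in U,
\end{aligned}\tag{1}
$$

and returns the feasible allocation $A_{ilr}=g_{il}d_{ir}$. An optimum exists because the feasible region is compact and contains zero. Any optimal solution may be chosen. From now on, $g$ and $\mathbf A$ denote the optimal value and the output on true reports.

Let $g'$ and $\mathbf A'$ be the value and output on arbitrary reports $\mathbf d'_1,\dots,\mathbf d'_n$. Looking only at resource $r_i^*$, we see that for all users $i,j$,

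$$G_i(\mathbf A'_j)\le\sum_l A'_{jlr_i^*}=g'\,d'_{jr_i^*}\le g'. \tag{2}$$

A user $j$ who reports honestly has $G_j(\mathbf A'_j)=\sum_l g'_{jl}=g'$.

The second inequality says that any surplus above a common share can be used to raise that share.

**Lemma 1.** *Let $\mu\ge0$, and let $\mathbf B$ be a feasible allocation with $G_i(\mathbf B_i)\ge\mu$ for all $i$. Then*

$$\mu+\frac{\delta}{n}\sum_i\bigl(G_i(\mathbf B_i)-\mu\bigr)\le g. \tag{3}$$

*In particular, $\mu\le g$.*

**Proof:** Since $G_i(\mathbf B_i)\ge\mu$, we can write $G_{il}(\mathbf B_i)=y_{il}+z_{il}$ with $y_{il},z_{il}\ge0$ and $\sum_l y_{il}=\mu$. Put

$$x_{il}=y_{il}+\frac{\delta}{n}\sum_j z_{jl}.$$

Using in turn $d_{ir}\le1$, $\delta\le d_{ir}$, the definition of $G_{il}$, and feasibility, we get

$$\sum_i x_{il}d_{ir}\le\sum_i y_{il}d_{ir}+\delta\sum_i z_{il}\le\sum_i(y_{il}+z_{il})d_{ir}\le\sum_i B_{ilr}\le c_{lr}. \tag{4}$$

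For every $i$, the sum $\sum_l x_{il}$ equals the left side of (3). So $\{x_{il}\}$ is a feasible point of (1) with that value. ∎

Taking $\mu=\min_i G_i(\mathbf B_i)$ gives the inequality displayed in Sec. I.

### B. Analysis of Essential Properties

The next three propositions make up the main result of [1]. All statements in this subsection and the next concern the model of Sec. III.

**Proposition 1 (Envy-freeness).** *DRFH is envy-free.*

**Proof:** On true reports, (2) reads $G_i(\mathbf A_j)\le g=G_i(\mathbf A_i)$. ∎

**Proposition 2 (Pareto optimality).** *DRFH is Pareto optimal.*

**Proof:** Let $\mathbf B$ be feasible with $G_i(\mathbf B_i)\ge g$ for all $i$. Since $\delta>0$, Lemma 1 with $\mu=g$ gives $\sum_i(G_i(\mathbf B_i)-g)\le0$. Hence every term is zero. ∎

**Proposition 3 (Truthfulness).** *DRFH is truthful.*

**Proof:** Fix user $i$ and the reports of the others. Their true demands affect neither the output nor $G_i$, so we may regard their reports as true. Let $\mathbf A'$ be the output when $i$ misreports, and put $\mu=G_i(\mathbf A'_i)$. Under $\mathbf A'$ every other user has share $g'$, and $g'\ge\mu$ by (2). Lemma 1 with $\mathbf B=\mathbf A'$ gives $\mu\le g=G_i(\mathbf A_i)$. ∎

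This completes the proof of the main result.

### C. Analysis of Important Properties

We now turn to the remaining four propositions of [1].

**Proposition 4 (Single-server DRF).** *On one server, DRFH coincides with DRF.*

**Proof:** With one server, (1) gives user $i$ the bundle $g\mathbf d_i$, where $g=1/\max_r\sum_i d_{ir}$. This is the DRF allocation for positive demands. ∎

**Proposition 5 (Single-resource fairness).** *If there is only one resource, DRFH divides it max-min fairly.*

**Proposition 6 (Bottleneck fairness).** *If one resource is globally dominant for all users, DRFH divides it max-min fairly.*

**Proof of both:** The usable amount of that resource held by user $i$ is $G_i$. Under DRFH these amounts are all equal, and by Proposition 2 none can rise unless another falls. ∎

**Proposition 7 (Population monotonicity).** *DRFH is population monotone.*

**Proof:** After a departure, the old bundles of the remaining users are still feasible and give each of them $g$. Lemma 1, applied to the smaller system with $\mu=g$, shows that the new common share is at least $g$. ∎

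### D. Discussion of Positive Demands

Our proof of truthfulness does not pass through Pareto optimality, and it survives where Pareto optimality fails. Suppose that demand vectors are merely nonnegative and nonzero, and take the minimum in $G_{il}$ over the resources with $d_{ir}>0$. Then (2) and Lemma 1 hold unchanged, now with $\delta\ge0$. So do the proofs of Propositions 1, 3 and 7 for the mechanism defined by (1).

Proposition 2 does not extend. On one server with demands $(1,0)$, $(1,0)$ and $(0,1)$, program (1) gives every user $1/2$. The third user could receive $1$ at no cost to the others.

## V. Practical Considerations

In practice, users have different priorities and finite workloads. We show that the same two inequalities handle both. Demands are again positive, and tasks remain divisible.

### A. Weighted Users with Finite Workloads

User $i$ has a public weight $w_i>0$ and $T_i\in(0,\infty]$ tasks, and reports both its demand and $T_i$. Its largest useful share is $q_i=T_iD_{ir_i^*}$, and its utility is $V_i(\mathbf X)=\min\{G_i(\mathbf X),q_i\}$. Write $W=\sum_i w_i$ and

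$$s_i(t)=\min\{w_it,\ q_i\},\qquad t\in[0,\infty].$$

Call a level $t$ *attainable* if some $g_{il}\ge0$ satisfy the capacity constraints of (1) and $\sum_l g_{il}=s_i(t)$ for all $i$. Level $0$ is attainable. The attainable levels form a closed subset of $[0,\infty]$, since each $s_i$ is continuous and the capacity region is compact. So there is a largest attainable level $\tau$. *Weighted DRFH* returns $A_{ilr}=g_{il}d_{ir}$ for any $\{g_{il}\}$ attaining $\tau$.

This is the round-by-round procedure of [1, Sec. V-A], read so that a finished user keeps its share while its placement remains free. Freezing arbitrary early placements would destroy Pareto optimality, as the running example of [1] shows. Take servers with (CPU, memory) capacities $(2,12)$ and $(12,2)$. Give user 1 a single task of size $(0.2,1)$ and user 2 unlimited tasks of size $(1,0.2)$. If the single task is frozen on the second server, user 2 can run at most $7$ tasks. Moving it to the first server allows $11.8$.

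### B. Analysis

Let $\tau'$ and $\mathbf A'$ be the level and output on arbitrary reports. The computation in (2) gives $G_i(\mathbf A'_j)\le\sum_l g'_{jl}\le w_j\tau'$, and hence

$$V_i\Bigl(\frac{w_i}{w_j}\mathbf A'_j\Bigr)\le s_i(\tau'). \tag{5}$$

Equality holds when $j=i$ and $i$ is honest.

**Lemma 2.** *Let $t\in[0,\infty]$, and let $\mathbf B$ be feasible with $G_i(\mathbf B_i)\ge s_i(t)$ for all $i$. Then $t+\Delta\le\tau$, where*

$$\Delta=\frac{\delta}{W}\sum_i\bigl(G_i(\mathbf B_i)-s_i(t)\bigr).$$

**Proof:** Write $G_{il}(\mathbf B_i)=y_{il}+z_{il}$ with nonnegative parts and $\sum_l y_{il}=s_i(t)$. Put $x_{il}=y_{il}+\frac{\delta w_i}{W}\sum_j z_{jl}$. Because $\sum_i w_i/W=1$, the chain (4) holds as before. Moreover,

$$\sum_l x_{il}=s_i(t)+w_i\Delta\ge s_i(t+\Delta).$$

Scaling down each user's entries shows that $t+\Delta$ is attainable. ∎

**Proposition 8 (Weights and finite workloads).** *With positive demands, divisible tasks, and public weights, weighted DRFH has the following properties with respect to the utilities $V_i$.*

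1. *It is weighted envy-free: $V_i\bigl(\frac{w_i}{w_j}\mathbf A_j\bigr)\le V_i(\mathbf A_i)$ for all $i,j$.*
2. *It is Pareto optimal.*
3. *It is group strategyproof: whatever the outsiders report, if a coalition misreports and one member gains, then another member loses. In particular, it is truthful.*
4. *The values $V_i(\mathbf A_i)/w_i$ are max-min fair.*
5. *It is population monotone.*

**Proof:**

1. This is (5) on true reports.
2. Let $\mathbf B$ be feasible with $V_i(\mathbf B_i)\ge s_i(\tau)$ for all $i$. If $\tau=\infty$, every user already has its maximum utility. Otherwise Lemma 2 with $t=\tau$ gives $\Delta=0$, so nobody gains.
3. Regard the outsiders' reports as true. If member $j$ gains, then $s_j(\tau)<V_j(\mathbf A'_j)\le s_j(\tau')$ by (5), so $\tau'>\tau$. Each outsider $i$ then receives $s_i(\tau')\ge s_i(\tau)$. By part 2 somebody loses, and that user must be a member.
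4. A user $j$ who can gain has $V_j(\mathbf A_j)<q_j$. Hence $V_j(\mathbf A_j)/w_j=\tau\ge V_i(\mathbf A_i)/w_i$ for all $i$. By part 2, any gain for $j$ makes one of these users lose.
5. Apply Lemma 2 to the remaining users, with their old bundles and the old level as $t$. The level does not fall, and each $s_i$ is nondecreasing. ∎

Part 4 specializes to the weighted, finite-workload forms of Propositions 4–6.

## VI. Concluding Remarks

For divisible tasks with positive demands, the properties of DRFH follow from two facts. No bundle that the mechanism issues is worth more than the common share to any user, and any surplus above a common share can be used to raise it. The first fact gives envy-freeness, the second gives Pareto optimality, and the two together give truthfulness. Weighted forms of the same facts cover public weights and finite workloads under joint placement. Our results concern the exact mechanism, and we make no claim about the scheduling heuristics for indivisible tasks in [1].
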